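# The Admissible Levenberg–Marquardt Shifts of a Cubic Model: Exponential, NP-Hard, and Smoothed Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Third-order Newton methods with Levenberg–Marquardt regularization add $\sigma\|s\|^2$ to a cubic Taylor model and raise $\sigma$ until the model has a local minimizer. We ask which shifts $\sigma$ have this property. For a quadratic model they form a half-line. For a cubic model, increasing the shift can destroy the minimizer. In dimension $n\ge6$, the largest possible number of admissible intervals lies between $2^{n-6}+1$ and $n2^{n-1}+1$. Both the least admissible shift and the least threshold above which every shift is admissible are strongly NP-hard to approximate within an additive constant. The lower bound and the hardness hold for models with identity Hessian whose other derivatives are bounded by absolute constants. We then show that a small Gaussian perturbation of the gradient alone removes both obstructions. The expected number of intervals becomes polynomial, and with high probability a polynomial number of convex subproblems locates all of them.

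## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function to be minimized, and let $g$, $H$, $T$ be its first three derivatives at the current iterate. A third-order Newton method with Levenberg–Marquardt (LM) regularization takes as its step a local minimizer of

$$
m(s;\sigma):=g^\top s+\tfrac12 s^\top Hs+\tfrac16T[s,s,s]+\sigma\|s\|^2 . \tag{1.1}
$$

The model is cubic for every $\sigma$, so a local minimizer can be found by semidefinite programming (SDP) whenever one exists [1]. Silina and Zhang gave a closed-form *backstop* $\alpha_{LM}$ above which existence is guaranteed; see [12]. Cai, Zhu, Cartis, and Zardini [4] built the globally convergent method ALMTON on these two facts. It first tries $\sigma=0$ and responds to failure by raising $\sigma$.

The backstop is conservative, and smaller shifts can pay off. On the controlled test family of [4, Section 5.2], searching upward from a small shift, instead of jumping to $\alpha_{LM}$, lowers the median iteration count from 13 to 6. This leads us to study the set being searched,

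$$
\Sigma:=\{\sigma\ge0:\ m(\cdot;\sigma)\text{ has a local minimizer}\},
$$

whose elements we call *admissible*. Two thresholds are of algorithmic interest:

$$
\sigma_-:=\inf\Sigma,\qquad \sigma_+:=\inf\{t\ge0:(t,\infty)\subseteq\Sigma\}.
$$

The first is the least shift that yields a step, and the second is the best possible backstop. If $T=0$, then $\Sigma$ is a half-line and one eigenvalue computation gives $\sigma_-=\sigma_+$. Classical searches for the shift rest on this fact [8]. We determine how much of it survives the cubic term.

The closest earlier discussion is in [12, Section 4.2]. Zhang observes there that treating the shift as an SDP variable produces a nonlinear matrix inequality, and that one natural sufficient bound involves a tensor norm that is NP-hard to compute. To our knowledge, neither the connectedness of $\Sigma$ nor the complexity of $\sigma_\pm$ has been studied. For a *fixed* shift with $H+2\sigma I\succ0$, the subproblem is now known to yield to a direct interior point method [13].

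Our results have an analogue in convex learning problems, whose regularization paths can have exponentially many linear pieces [5, 7]. For the Lasso, the number becomes polynomial [6] under smoothed analysis [11]. In those problems a solution exists for every parameter value, and the complexity comes from changes of active set. The model (1.1) is smooth and unconstrained, and what changes is whether a solution exists.

### 1.1. Contributions and organization

Let $N$ be the number of connected components of $\Sigma$. Our first result determines the worst case of $N$ up to a factor $O(n)$ (Theorem 3.4). Disconnected examples exist already for $n=2$.

The second result is that neither threshold can be approximated (Theorem 4.2 and Corollary 4.3). For any fixed $K$, it is strongly NP-hard to tell whether $\Sigma$ misses $[0,\frac12]$ or meets each of its subintervals of length $1/K$. In the worst case, therefore, no polynomial-time rule improves the additive error of $\alpha_{LM}$ by more than a constant factor, unless $\mathrm P=\mathrm{NP}$. The proof makes the local minimizer of a cubic execute an arithmetic circuit whose input is controlled by $\sigma$.

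The third result is positive. If $g$ receives Gaussian noise of relative size $\varepsilon$, then

$$
\mathbb E N=O\!\left(1+\frac{n^2\kappa^2}{\varepsilon^2}\cdot\frac{G\|T\|}{\lambda_{\min}(H)^2}\right),
$$

where $\kappa$ is the condition number of $H\succ0$ and $G$ bounds the unperturbed gradient (Theorem 5.2). A grid scan then recovers every component in polynomial time with high probability (Theorem 5.5). Both statements follow from a conditioning estimate for the local minimizer that does not depend on $T$.

Section 2 collects basic facts. Sections 3, 4, and 5 prove the three results in turn, and Section 6 concludes. Appendix A contains the circuit simulation.

## 2. Preliminaries and Notation

**Norms and tensor notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\|\cdot\|_F$ for the Frobenius norm. The tensor $T$ is symmetric, $T[s]$ is a matrix, and $T[s,s]$ is a vector. Lebesgue measure on $\mathbb R$ is denoted by $\operatorname{meas}$.

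**Cubic models.** Set

$$
A(\sigma):=H+2\sigma I,\qquad F(s;\sigma):=A(\sigma)s+\tfrac12T[s,s],\qquad M(s;\sigma):=A(\sigma)+T[s].
$$

The model has gradient $g+F$ and Hessian $M$. We omit $\sigma$ when it is fixed. By [1, Theorem 3.1], $s$ is a local minimizer if and only if

$$
F(s)=-g,\qquad M(s)\succeq0,\qquad T[z,z]=0\ \text{ for all }z\in\ker M(s). \tag{2.1}
$$

### 2.1. Standing assumption and basic bounds

ALMTON only accepts shifts for which $A(\sigma)$ passes a positive curvature floor. Absorbing the least such shift into $H$ gives the following setting.

**Assumption 1 (Positive base curvature).** We have $c:=\lambda_{\min}(H)>0$. We write $a=a(\sigma):=c+2\sigma$.

Under this assumption, the backstop of [4, Section 2.1] satisfies

$$
\sigma_-\le\sigma_+\le\alpha_{LM}\le\sqrt{3\|g\|\,\|T\|_F}. \tag{2.2}
$$

The next lemma gathers facts that are essentially in [1] and [4, Section 3 and Appendix A].

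**Lemma 2.1 (A single shift).** *Fix $\sigma\ge0$ and let $\mathcal P:=\{s:M(s)\succ0\}$.*

1. *A point $s$ is a local minimizer if and only if $s\in\mathcal P$ and $F(s)=-g$.*
2. *On $\mathcal P$, the map $F$ is injective and $\|s\|\le2\|F(s)\|/a$. In particular, there is at most one local minimizer.*
3. *If $a^2>2\|g\|\|T\|$, a local minimizer exists, and $M\succeq(a^2-2\|g\|\|T\|)^{1/2}I$ there.*

*Proof.* If (2.1) holds and $z\in\ker M(s)$, then $z^\top Az=z^\top M(s)z-T[z,z,s]=0$, so $z=0$. This gives (1).

Part (2) follows from the identity

$$
F(s)-F(s')=\tfrac12\big(M(s)+M(s')\big)(s-s'), \tag{2.3}
$$

taking $s'=0$ for the norm bound.

For (3), assume $T\neq0$ and let $r$ be the smaller root of $\|g\|+\frac12\|T\|r^2=ar$. The map $s\mapsto-A^{-1}(g+\frac12T[s,s])$ sends the ball of radius $r$ into itself, so it has a fixed point. At that point $M\succeq(a-\|T\|r)I$, which is the stated bound. ∎

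For $\sigma\in\Sigma$, let $s(\sigma)$ be the local minimizer. Let $\mu(\sigma)\le\mu_2(\sigma)$ be the two smallest eigenvalues of $M(s(\sigma);\sigma)$, with $\mu_2=\infty$ if $n=1$. We call $\mu$ the *margin* and set $\mu:=0$ outside $\Sigma$.

**Lemma 2.2 (The LM path).** *The set $\Sigma$ is a finite union of intervals, is relatively open in $[0,\infty)$, and contains all large $\sigma$. The margin is continuous on $[0,\infty)$. On $\Sigma$ the step is analytic, and its derivative and that of the Hessian along the path are*

$$
s'=-2M^{-1}s,\qquad M'=2I-2T[M^{-1}s]. \tag{2.4}
$$

*Proof.* By Lemma 2.1, $\Sigma$ is semialgebraic and contains all large $\sigma$. The implicit function theorem gives openness, analyticity, and (2.4).

Suppose that $\sigma_j\in\Sigma$ and $\sigma_j\to\sigma\notin\Sigma$. The steps $s(\sigma_j)$ are bounded, and each limit point is stationary for $m(\cdot;\sigma)$ with $M\succeq0$. Since $\sigma\notin\Sigma$, this $M$ is singular. Hence $\mu(\sigma_j)\to0$. ∎

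**Remark 2.3 (The step length remains monotone).** Let $\sigma_1<\sigma_2$ be admissible, with steps $s_i$ and Hessians $M_i$. Applying (2.3) at the shift $(\sigma_1+\sigma_2)/2$ gives

$$
(s_1-s_2)^\top(M_1+M_2)(s_1-s_2)=2(\sigma_2-\sigma_1)\big(\|s_1\|^2-\|s_2\|^2\big).
$$

Thus $\|s(\sigma)\|$ is nonincreasing on $\Sigma$, even across gaps.

## 3. The Number of Admissible Intervals

For $n=1$, a shift is admissible exactly when $a(\sigma)^2>2gT$, so $\Sigma$ is a half-line. This fails in the plane.

**Example 3.1 (Regularization can destroy the minimizer).** Let $H=I$, so that $a=1+2\sigma$, and take

$$
m(x,y;\sigma)=6x-4y+\tfrac a2(x^2+y^2)+x^2y .
$$

Minimizing over $y$ gives $y=(4-x^2)/a$. The remaining function of $x$ has derivative $(6a+(a^2+8)x-2x^3)/a$. It has a local minimizer exactly when this cubic has three distinct real roots, that is, when $(a^2+8)^3>486a^2$. Hence $0\in\Sigma$, $\frac12\notin\Sigma$, and $1\in\Sigma$.

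### Reading a sign from admissibility

Call a model *normalized* if $H=I$, $\|g\|\le10$, and $\|T\|_F\le14$. By (2.2), such a model has $\alpha_{LM}\le21$. When $H=I$, put

$$
u:=(1+2\sigma)^{-2}\in(0,1].
$$

The rescaling

$$
a^{-3}m(a\zeta;\sigma)=u\,g^\top\zeta+\tfrac12\|\zeta\|^2+\tfrac16T[\zeta,\zeta,\zeta] \tag{3.1}
$$

shows that the shift only scales the linear term. The range $\sigma\le\frac12$ corresponds to $u\ge\frac14$.

**Definition 3.2 (Driver).** A *driver* is a family

$$
\phi_u(w)=u\,b^\top w+\tfrac12\|w\|^2+C(w),\qquad w\in\mathbb R^d,
$$

where $\|b\|\le\frac18$ and $C$ is a cubic form with $\|\nabla^3C\|_F\le1$. By Lemma 2.1, $\phi_u$ has a unique local minimizer for every $u\in(0,1]$, of norm at most $2\|b\|$. Its last coordinate $v(u)$ is the *output* of the driver.

By the implicit function theorem, the minimizer depends continuously on $(u,b,C)$. Our drivers will have extremely small outputs. The next lemma detects their sign with three further variables and bounded coefficients.

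**Lemma 3.3 (Sign detector).** *Given a driver, define*

$$
\begin{aligned}
\psi_u(w,x,y,z):={}&\phi_u(w)-9ux+\tfrac12(x^2+y^2+z^2)-\tfrac12xy^2+\tfrac53y^3\\
&-\tfrac1{24}yw_d^2+\tfrac12z^2(5y-x+w_d).
\end{aligned}
$$

*Through (3.1), this is a normalized model in $d+3$ variables. It satisfies:*

1. *if $v(u)>0$, then $\sigma\in\Sigma$;*
2. *if $v(u)\le0$ and $\sigma\le\frac12$, then $\sigma\notin\Sigma$.*

*Proof.* We have $\|g\|^2\le81+\frac1{64}$ and $\|T\|_F^2\le1+3+100+\frac1{48}+75+3+3<14^2$. So the model is normalized. Fix $u$.

*The $w$-block.* For $y\in[0,3]$, the cubic $\phi_u(w)-\frac y{24}w_d^2$ has Hessian at least $\frac34I$ at the origin. By Lemma 2.1 it has a local minimizer $w(y)$, continuous in $y$, with $\|w(y)\|\le\frac13$ and Hessian at least $\frac12I$.

Suppose $w_d(y_0)=0$ for some $y_0$. Then $w(y_0)$ is stationary, with Hessian at least $\frac14I$, for every $y\in[0,3]$. So $w_d(y)\equiv0$. By continuity, $w_d(y)$ therefore always has the sign of $w_d(0)=v(u)$.

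*A stationary point.* Set $z=0$, $w=w(y)$, and $x=9u+y^2/2$. All partial derivatives of $\psi_u$ vanish except possibly

$$
h(y):=\partial_y\psi_u=y(1-x+5y)-\tfrac1{24}w_d(y)^2 .
$$

We have $h(3)\ge\frac{15}2-\frac1{216}>0$. In case (1), $h(0)<0$. In case (2), $h(\frac15)\le\frac15(2-9u)<0$. So $h$ has a root $y\in(0,3)$, which we take larger than $\frac15$ in case (2). At this root $1-x+5y=w_d^2/(24y)$.

*Its Hessian.* In the Hessian with respect to $(w,x,y)$, the $(w,x)$-block is block diagonal and positive definite. Its Schur complement is at least

$$
(1-x+10y)-y^2-2\Big(\frac{w_d}{12}\Big)^2=y(5-y)+w_d^2\Big(\frac1{24y}-\frac1{72}\Big)>0 .
$$

Hence our point is the unique local minimizer of $\psi_u$ restricted to $z=0$. The mixed derivatives involving $z$ vanish there, and

$$
\partial_z^2\psi_u=1-x+5y+w_d=w_d\Big(1+\frac{w_d}{24y}\Big).
$$

In case (1) this is positive, so $\sigma\in\Sigma$.

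In case (2) it is nonpositive, because $|w_d|<24y$. Any local minimizer of $\psi_u$ has $z=0$, by uniqueness and the symmetry $z\mapsto-z$. It would therefore be the point just constructed, contradicting Lemma 2.1(1). ∎

### The worst case

**Theorem 3.4 (Number of components).** *Every model satisfying Assumption 1 has $N\le n2^{n-1}+1$. For each $n\ge6$, some normalized model has $N\ge2^{n-6}+1$.*

*Proof.* *Upper bound.* All components but the last have a right endpoint outside $\Sigma$. All but possibly the first have a left endpoint outside $\Sigma$. Choose $2N-2$ disjoint open subintervals of $\Sigma$, one adjacent to each of these ends.

On each subinterval, $\det M(s(\sigma);\sigma)$ is positive and analytic, and it tends to zero at the end in question. It thus takes every sufficiently small positive value. Choose such a value $t$ that is regular on all the subintervals. We obtain $2N-2$ solutions $(s,\sigma)$ of

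$$
g+F(s;\sigma)=0,\qquad \det M(s;\sigma)=t .
$$

These solutions are nonsingular. Indeed, the block $M$ of the Jacobian is invertible, and its Schur complement is the derivative of $\det M$ along the path. The system consists of $n$ quadrics and one equation of degree $n$, so Bézout's theorem gives $2N-2\le n2^n$.

*Lower bound.* Consider a driver whose two norm bounds are strict, and let $\gamma>0$. Append a variable and the terms

$$
\tfrac12w_{d+1}^2-\delta\,w_{d+1}(w_d^2-\gamma u).
$$

For small $\delta>0$ this is again a driver with strict bounds. Its last stationarity equation is $w_{d+1}=\delta(w_d^2-\gamma u)$, and $w_d\to v(u)$ as $\delta\to0$. So, at any finitely many points where $v(u)^2\ne\gamma u$, the new output has the sign of $v(u)^2-\gamma u$ once $\delta$ is small.

Start from $d=1$, $b=-\frac1{10}$, $C=0$, and use $\gamma=\frac1{200}$. This gives a driver in two variables whose output is negative at $u=\frac14$ and positive at $u=1$.

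Now suppose an output alternates in sign at $r+1$ points of $[\frac14,1]$. Select a zero between each two consecutive points. For small $\gamma$, the function $v^2-\gamma u$ is positive at the $r+1$ points and negative at the $r$ zeros. One more variable thus doubles the number of sign changes.

With $d\ge3$ variables, we get $2^{d-3}+1$ points of positive output separated by points of negative output. Apply Lemma 3.3 with $d=n-3$. ∎

**Remark 3.5 (Convex objectives and other metrics).** For $\gamma\ge\|T\|^2/(8c)$, the function $m(s;0)+\gamma\|s\|^4$ is strongly convex and has cubic Taylor model $m(\cdot;0)$ at the origin. All our examples therefore arise from strongly convex objectives. Since $H=I$, they also apply if $\|s\|^2$ in (1.1) is replaced by $s^\top Hs$ or $s^\top\operatorname{diag}(H)s$.

## 4. Hardness of Choosing the Shift

A *straight-line program* of length $L$ is a sequence $P_0=1$, $P_1=X$, $P_2,\dots,P_L$ in $\mathbb Z[X]$, where each $P_k$ with $k\ge2$ is the sum, difference, or product of two earlier terms. It *computes* $P_L$.

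**Proposition 4.1 (Circuit simulation).** *Given a straight-line program of length $L$ computing $P$, and an integer $K\ge2$, one can construct a normalized model in time polynomial in $L$ and $\log K$. It has $n\le2\log_2K+O(L^2)$ variables, and its coefficients are ratios of integers bounded by a polynomial in $L$ and $K$. There is a function $X:[0,\infty)\to[-1,1]$ such that:*

1. *$X$ maps every subinterval of $[0,\frac12]$ of length $1/K$ onto $[-1,1]$;*
2. *if $P(X(\sigma))\ge1$, then $\sigma\in\Sigma$;*
3. *if $P(X(\sigma))\le-1$ and $\sigma\le\frac12$, then $\sigma\notin\Sigma$.*

*Proof.* See Appendix A. ∎

Encoding satisfiability in a univariate polynomial of exponential degree is an idea of Plaisted [10]. Perrucci and Sabia [9] adapted it to straight-line programs through Chebyshev polynomials. We use a variant with a constant gap.

**Theorem 4.2 (Empty or finely spread).** *Given a 3-CNF formula $\mathcal F$ and an integer $K\ge2$, one can construct two normalized models, with admissible sets $\Sigma$ and $\Sigma'$, such that:*

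1. *if $\mathcal F$ is unsatisfiable, then $\Sigma\cap[0,\frac12]=\emptyset$ and $\Sigma'=[0,\infty)$;*
2. *if $\mathcal F$ is satisfiable, then every subinterval of $[0,\frac12]$ of length $1/K$ contains a point of $\Sigma$ and a point outside $\Sigma'$.*

*The time and size bounds of Proposition 4.1 hold with $L$ polynomial in the size of $\mathcal F$.*

*Proof.* Let $\mathcal F$ have $k$ variables and $q$ clauses. We may assume that each clause involves three distinct variables. Define

$$
V(X_1,\dots,X_k):=\sum_{\text{clauses}}\ \prod_{\text{literals}}(1\mp X_i),
$$

with a minus sign for an unnegated variable. At a vertex of $[-1,1]^k$, where $+1$ means true, $V$ is eight times the number of violated clauses.

Let $D$ be the least power of two with $D\ge4q$. Let $X_i(X)$ be the Chebyshev polynomial determined by $X_i(\cos\vartheta)=\cos(D^{i-1}\vartheta)$. These polynomials arise by iterating $t\mapsto2t^2-1$. Hence

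$$
P(X):=4-V(X_1(X),\dots,X_k(X))
$$

has a straight-line program of polynomial length.

If $\mathcal F$ is unsatisfiable, then $V\ge8$ on the whole cube by multilinearity. So $P\le-4$ on $[-1,1]$.

Otherwise, fix a satisfying assignment. Multiplication by $D$ maps every closed arc of length $2\pi/D$ onto the circle. By backward induction on $i$, there is a $\vartheta$ such that each $D^{i-1}\vartheta$ lies within $\pi/D$ of $0$ or of $\pi$ modulo $2\pi$, according as variable $i$ is true or false. Each clause then has one factor at most $\pi^2/(2D^2)$ and two further factors at most $2$. Thus $V\le2\pi^2q/D^2<2$ and $P(\cos\vartheta)>2$.

Apply Proposition 4.1 to $P$ and to $-P$. ∎

**Corollary 4.3 (Inapproximability).** *For normalized models with rational data:*

1. *approximating $\sigma_-$, or $\sigma_+$, within additive error $\frac15$ is strongly NP-hard;*
2. *deciding whether every $\sigma\ge0$ is admissible is strongly coNP-hard;*
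3. *computing a number in $[\sigma_-,2^{n/4}\sigma_-]$ is NP-hard.*

*Proof.* The first model of Theorem 4.2 separates $\sigma_-\ge\frac12$ from $\sigma_-\le1/K$. The second separates $\Sigma'=[0,\infty)$ from $\sigma_+\ge\frac12-1/K$. Taking $K=100$ proves (1) and (2).

For (3), take $K=2^j$ with $j>4$ a sufficiently large multiple of $L^2$. Then $n\le3j$, so $2^{n/4}/K<\frac12$. ∎

The backstop estimates both thresholds with error at most $\alpha_{LM}$. Since $\alpha_{LM}\le21$ on normalized models, guaranteeing error $\alpha_{LM}/105$ is already NP-hard.

**Remark 4.4 (The exact oracle).** PosSLP [2] asks whether an integer $Z$ given by a straight-line program is positive. Proposition 4.1 with $P=2Z-1$ gives a model with $0\in\Sigma$ if and only if $Z>0$. So the exact existence test assumed in [4] is PosSLP-hard even for normalized models. The SDP-hardness in [1, Section 5] comes from having to locate a point with positive semidefinite Hessian; see the discussion in [13]. Here the origin is such a point.

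## 5. Smoothed Complexity of the Admissible Set

We now fix $H$ and $T$ and perturb only the gradient.

**Assumption 2 (Perturbed gradient).** We have $g=\bar g+\rho\xi$, where $\xi$ is a standard Gaussian vector, $\|\bar g\|\le G$, and $\rho=\varepsilon G/\sqrt n$ with $G>0$ and $\varepsilon\in(0,1]$. We write $\kappa:=\|H\|/c$ and $\Gamma:=8n\kappa/\varepsilon$.

Assumptions 1 and 2 hold throughout this section. The analysis has three parts.

- **Part 1. Conditioning.** At a fixed shift, a positive margin below $t$ has probability $O(t^2)$ (Lemma 5.1).
- **Part 2. Counting.** Within distance $\eta$ of the end of a component, the margin is $O(\sqrt\eta)$. Together with Part 1, this bounds $\mathbb EN$ (Theorem 5.2).
- **Part 3. Recovery.** The margin is unlikely to have a low local extremum (Lemma 5.3), so a polynomial grid detects every component and every gap (Theorem 5.5).

**Lemma 5.1 (Quadratic tail of the margin).** *For every $\sigma\ge0$ and $t,t'>0$,*

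$$
\Pr[0<\mu(\sigma)\le t]\le15\Big(\frac{\Gamma t}{a}\Big)^2,\qquad
\Pr[0<\mu(\sigma)\le t,\ \mu_2(\sigma)\le t']\le15\Big(\frac{\Gamma t}{a}\Big)^2\frac{\Gamma t'}{a}.
$$

*Proof.* Let $\varphi$ be the density of $-g$. Let $\tilde\varphi$ be the Gaussian density with the same mean and covariance $(1+1/n)^3\rho^2I$. For Borel sets $E\subseteq\mathcal P$, put

$$
W(E):=\int_E\varphi(F(s))\det M(s)\,ds,
$$

and define $\widetilde W$ likewise from $\tilde\varphi$. The map $F$ is injective on $\mathcal P$ and has Jacobian $M$. Hence $W(E)=\Pr[\sigma\in\Sigma,\ s(\sigma)\in E]$ and $\widetilde W(\mathcal P)\le1$. We compare each $s\in\mathcal P$ with $\tau s\in\mathcal P$, where $\tau\in[1-2/\Gamma,\,1-1/\Gamma]$.

*The density changes little.* We have $F(\tau s)=\tau^2F(s)+\tau(1-\tau)As$, and $\|As\|\le2\kappa\|F(s)\|$ by Lemma 2.1(2). With $r:=\|F(s)+\bar g\|$, this gives

$$
\|F(\tau s)-F(s)\|\le4\kappa(1-\tau)\|F(s)\|\le\frac\varepsilon n(G+r)\le\frac\rho{\sqrt n}+\frac rn .
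$$

Using $(x+y)^2\le(1+1/n)x^2+(1+n)y^2$, we obtain

$$
\|F(\tau s)+\bar g\|^2\le(1+1/n)^3r^2+(1+1/n)\rho^2 .
$$

Since $(1+1/n)^{-3n/2}\ge e^{-3/2}$, it follows that $\tilde\varphi(F(\tau s))\ge e^{-2}\varphi(F(s))$.

*The determinant grows.* Let $\theta_1(s)\le\dots\le\theta_n(s)$ be the eigenvalues of $A^{-1/2}M(s)A^{-1/2}$. Because $M$ is affine,

$$
\theta_i(\tau s)=1-\tau+\tau\theta_i(s)\ge\max\{\tau\theta_i(s),\,1/\Gamma\}. \tag{5.1}
$$

The $i$th smallest eigenvalue of $M(s)$ is at least $a\theta_i(s)$. So the first event of the lemma implies $s(\sigma)\in E:=\{s\in\mathcal P:\theta_1(s)\le t/a\}$. On $E$, (5.1) gives $\det M(\tau s)\ge\tau^{n}\frac a{\Gamma t}\det M(s)$. As $\tau^{2n}\ge1-4n/\Gamma\ge\frac12$, a change of variables yields

$$
\widetilde W(\tau E)\ge\frac1{2e^2}\cdot\frac a{\Gamma t}\,W(E). \tag{5.2}
$$

*There are many disjoint copies.* On $\tau E$ we have $\theta_1\in(1-\tau,\,1-\tau+t/a]$. Values of $\tau$ spaced $t/a$ apart therefore give disjoint sets, and at least $a/(\Gamma t)$ such values are available. Summing (5.2) gives $W(E)\le2e^2(\Gamma t/a)^2$, and $2e^2<15$.

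For the second event, add the condition $\theta_2\le t'/a$ to $E$. By (5.1), the right side of (5.2) gains the factor $a/(\Gamma t')$. ∎

**Theorem 5.2 (Smoothed number of components).**

$$
\mathbb EN\le2+150\,\Gamma^2\,\frac{G\|T\|}{c^2}.
$$

*Proof.* Suppose that $\|g\|\le5G$. The margin is locally Lipschitz on $\Sigma$. By (2.4) and Lemma 2.1(2), almost everywhere on $\Sigma$,

$$
(\mu^2)'\ge-4\|T\|\|s\|\ge-40G\|T\|/a(\sigma).
$$

The margin vanishes at the right endpoint of each of the $N-1$ bounded components. The points of a component within distance $\eta$ of that endpoint therefore lie in

$$
S_\eta:=\{\sigma\ge0:\ 0<\mu(\sigma)^2\le40G\|T\|\eta/a(\sigma)\}.
$$

Thus $N-1\le\liminf_{\eta\to0}\operatorname{meas}(S_\eta)/\eta$. Fatou's lemma, Tonelli's theorem, and Lemma 5.1 give

$$
\mathbb E\big[(N-1)\mathbf 1_{\|g\|\le5G}\big]\le\int_0^\infty\frac{600\,\Gamma^2G\|T\|}{(c+2\sigma)^3}\,d\sigma=\frac{150\,\Gamma^2G\|T\|}{c^2}.
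$$

If $\|g\|>5G$, then $\|\xi\|>4\sqrt n$, which has probability at most $e^{-9n/2}$ by Gaussian concentration. By Theorem 3.4, this event contributes at most $n2^{n-1}e^{-9n/2}\le1$ to $\mathbb E[N-1]$. ∎

### 5.1. Recovering all components

A bound on $N$ does not exclude very short components or gaps, so recovery needs a further argument. Fix a failure probability $p\in(0,1)$. We write $x\lesssim y$ if $x\le\Lambda y$, where $\Lambda$ is a fixed polynomial in

$$
n,\quad\|H\|,\quad1/c,\quad\|T\|_F,\quad G,\quad1/\varepsilon,\quad1/p. \tag{5.3}
$$

Let $R:=G(1+2/\sqrt p)$, and let $\Omega$ be the event $\|g\|\le R$. Markov's inequality gives $\Pr\Omega\ge1-p/4$. On $\Omega$, (2.4) shows that wherever $0<\mu\le1$,

$$
\|s\|\lesssim1,\qquad\|s'\|\lesssim1/\mu,\qquad\|M'\|\lesssim1/\mu . \tag{5.4}
$$

Integrating Lemma 5.1 over $\sigma$ gives

$$
\mathbb E\operatorname{meas}\{0<\mu\le t\}\lesssim t^2,\qquad
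\mathbb E\operatorname{meas}\{0<\mu\le t,\ \mu_2\le t'\}\lesssim t^2t'. \tag{5.5}
$$

**Lemma 5.3 (Low extrema are unlikely).** *Let $0<\nu\le\frac18$. The probability that $\Omega$ holds and $\mu$ has a local extremum in $\Sigma\setminus\{0\}$ of value at most $\nu$ is $\lesssim\nu^{1/3}$.*

*Proof.* By summing over dyadic ranges, it suffices to treat an extremum $\sigma_*$ with $\mu(\sigma_*)\in(\nu/2,\nu]$. Put $\beta:=\nu^{1/3}\ge4\nu$.

**Case 1: $\mu_2(\sigma_*)<2\beta$.** By (5.4) and Weyl's inequality, the bounds $\nu/4\le\mu\le2\nu$ and $\mu_2\le3\beta$ persist on an interval of length $\gtrsim\nu^2$. By (5.5) and Markov's inequality, this has probability $\lesssim\beta$.

**Case 2: $\mu_2(\sigma_*)\ge2\beta$.** Consider the maximal interval starting at $\sigma_*$ on which $\nu/4\le\mu\le2\nu$ and $\mu_2\ge\beta$. There $\mu$ is a simple eigenvalue. It has a smooth unit eigenvector $z$ with

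$$
\|z'\|\le\frac{\|M'\|}{\mu_2-\mu}\lesssim\frac1{\nu\beta}.
$$

By (2.4), $\mu'=2-2T[z,z,M^{-1}s]$. Split $s$ into its components along $z$ and orthogonal to $z$. With $q:=-2T[z,z,z]\,z^\top s$, we get

$$
\Big|\mu'-\frac q\mu\Big|\lesssim\frac1\beta,\qquad|q'|\lesssim\frac1{\nu\beta}.
$$

Since $\mu'(\sigma_*)=0$, we have $|q(\sigma_*)|\lesssim\nu/\beta$. Integrating gives

$$
|\mu(\sigma_*+t)-\mu(\sigma_*)|\lesssim\frac t\beta+\frac{t^2}{\nu^2\beta},\qquad
|\mu_2(\sigma_*+t)-\mu_2(\sigma_*)|\lesssim\frac t\nu .
$$

The interval can end only after the first change reaches $\nu/4$ or the second reaches $\beta$. Its length is therefore $\gtrsim\nu^{5/3}$. By (5.5) and Markov's inequality, this has probability $\lesssim\nu^2/\nu^{5/3}=\nu^{1/3}$. ∎

In view of Remark 4.4, an efficient algorithm should avoid exact admissibility tests. We use instead the convex problem studied in [1, 12, 13],

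$$
\min\{m(s;\sigma):\ M(s;\sigma)\succeq0\}. \tag{5.6}
$$

**Lemma 5.4 (Evaluating the margin).** *If $\hat s$ is feasible for (5.6) and its value is within $\zeta$ of optimal, then $\hat\mu:=\lambda_{\min}(M(\hat s))$ satisfies*

$$
|\hat\mu-\mu(\sigma)|^3\le6\|T\|^2\zeta .
$$

*Proof.* For all $s$ and $d$,

$$
m(s+d)-m(s)=\nabla m(s)^\top d+d^\top\big(\tfrac13M(s)+\tfrac16M(s+d)\big)d. \tag{5.7}
$$

Taking $s=0$ shows that feasible points with $m\le0$ have norm at most $3\|g\|/c$. So (5.6) has a solution $\bar s$. If $\sigma\in\Sigma$, convexity lets us take $\bar s=s(\sigma)$. Otherwise $M(\bar s)$ is singular. In both cases $\lambda_{\min}(M(\bar s))=\mu$.

For $d=\hat s-\bar s$ we have $\nabla m(\bar s)^\top d\ge0$, so (5.7) gives $\max\{\mu,\hat\mu\}\|d\|^2\le6\zeta$. Finally, $|\hat\mu-\mu|$ is at most $\max\{\mu,\hat\mu\}$ and also at most $\|T\|\|d\|$. ∎

The feasible set of (5.6) contains the ball of radius $c/\|T\|$ about the origin, and its solutions have norm at most $3\|g\|/c$. The ellipsoid method [3] therefore computes $\mu(\sigma)$ within $\nu$ in a number of arithmetic operations polynomial in $n$ and in the logarithms of the data bounds and of $1/\nu$.

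**Algorithm 1 (Margin scan).**

- **Step 0: Initialization.** Given a level $\nu$ and a mesh $\Delta$, set $\bar\sigma:=\sqrt{1+2R\|T\|_F}$.
- **Step 1: Sampling.** For $j=0,\dots,\lceil\bar\sigma/\Delta\rceil$, compute $\hat\mu_j$ with $|\hat\mu_j-\mu(j\Delta)|\le\nu$.
- **Step 2: Grouping.** Form the maximal runs of consecutive indices with $\hat\mu_j>2\nu$. Keep those that contain an index with $\hat\mu_j>4\nu$.
- **Step 3: Output.** Return the interval spanned by each kept run, extending the last one to $+\infty$.

**Theorem 5.5 (Smoothed polynomial recovery).** *Let $p,\eta\in(0,1)$. There are choices of $\nu$ and $\Delta$ for which the following holds with probability at least $1-p$. Algorithm 1 uses a number of arithmetic operations polynomial in $1/\eta$ and the quantities (5.3). It returns exactly one subinterval of each component of $\Sigma$, and every finite endpoint is correct within $\eta$. In particular, it determines $\sigma_-$ and $\sigma_+$ within $\eta$.*

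*Proof.* By Lemmas 5.1 and 5.3 and by (5.5), there is an inverse polynomial $\nu\le\frac1{48}$ such that, with probability at least $1-p$, the event $\Omega$ holds together with:

- (a) $\mu$ has no local extremum in $\Sigma\setminus\{0\}$ of value at most $6\nu$;
- (b) $\mu(0)\notin(0,6\nu]$;
- (c) $\operatorname{meas}\{0<\mu\le3\nu\}\le\eta/2$.

We work on this event. By Lemma 2.1(3), $\mu\ge1$ on $[\bar\sigma,\infty)$. By (5.4) and continuity of $\mu$, the function $\min\{\mu,1\}^2$ is Lipschitz on $[0,\infty)$ with constant $\lesssim1$. Choose an inverse polynomial $\Delta\le\eta/2$ such that $\min\{\mu,1\}$ changes by at most $\nu$ over distance $\Delta$. The operation count follows from Lemma 5.4.

Every grid point of a run has $\mu>\nu$, so $\mu>0$ between consecutive points of the run. Each run thus lies in one component.

Let $J$ be a component and set $J':=J\cap\{\mu>3\nu\}$. By (a), $J'$ is an interval. Its grid points have $\hat\mu_j>2\nu$, so they belong to a single run.

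Moreover, $J\cap[0,\bar\sigma]$ contains a point with $\mu>6\nu$. For the unbounded component, take $\bar\sigma$. For a bounded one, apply (a) or (b) at a maximizer of $\mu$. The nearest grid point lies in $J'$ and has $\hat\mu_j>4\nu$, so this run exists and is kept.

Conversely, every kept run contains a point with $\mu>3\nu$, and hence is one of the runs just described. Kept runs thus correspond bijectively to components. By (c), the finite endpoints of $J'$ are within $\eta/2$ of those of $J$, and the grid adds an error of at most $\Delta$. ∎

For normalized models and $G=10$, the cost is polynomial in $n$, $1/\varepsilon$, $1/\eta$, and $1/p$. Without the perturbation, the same task is strongly NP-hard already for $\eta=\frac15$.

## 6. Conclusion and Future Work

Existence of the LM-regularized third-order step is not monotone in the shift. The admissible set can have $2^{n+O(\log n)}$ components, and neither of its thresholds can be approximated efficiently unless $\mathrm P=\mathrm{NP}$. This leaves the guarantees of [4] intact, since they rely only on a sufficient threshold. It also shows that some conservatism in any efficiently computable threshold is unavoidable. The bad behavior is fragile, however: after a small perturbation of the gradient, the whole set can be mapped in polynomial time.

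Two quantitative questions remain. We do not know the order of the worst-case number of components between $2^n$ and $n2^n$. We also do not know whether the factor $n^2\kappa^2/\varepsilon^2$ in Theorem 5.2 is needed. Algorithm 1 is not tuned for practice, and an adaptive scan with steps proportional to $\mu^2$ is a natural next step.

## Appendix A. Proof of the Circuit Simulation

We construct a driver and apply Lemma 3.3. The driver first squares a small complex number $\ell$ times. This makes the argument turn rapidly with $u$, and makes the modulus so small that later variables barely affect earlier ones. The remaining variables run a homogenized copy of the program.

**Construction.** Let $\ell:=\max\{2L+3,\lceil\log_2K\rceil+6\}$. We use blocks of variables

$$
\omega_0\in\mathbb R,\qquad\omega_1,\dots,\omega_{\ell+1}\in\mathbb R^2\cong\mathbb C,\qquad\omega_{\ell+1+k}\in\mathbb R^{k+1}\quad(1\le k\le L).
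$$

Their total dimension is $d=2\ell+O(L^2)$. Define homogeneous quadratic maps from each block to the next by

$$
\begin{aligned}
Q_1(t)&=(0,t^2),\\
Q_j(x,y)&=(x^2-y^2,\,2xy)&&(2\le j\le\ell+1),\\
Q_{\ell+2}(x,y)&=(x^2+y^2,\,x^2-y^2),\\
Q_{\ell+1+k}(t_0,\dots,t_{k-1})&=(t_0^2,\,t_0t_1,\dots,t_0t_{k-1},\,t_*)&&(2\le k\le L).
\end{aligned}
$$

Here $t_*=t_it_j$ if $P_k=P_iP_j$, and $t_*=t_0(t_i\pm t_j)$ if $P_k=P_i\pm P_j$. In each coordinate of each map, the absolute values of the coefficients sum to at most $2$.

Set $\delta:=1/(1000dK)$ and $w:=8d\,\omega$, and let

$$
\phi_u(w):=(8d)^2\Big(\tfrac12\|\omega\|^2-u\delta\,\omega_0-u\delta^2\operatorname{Re}\omega_1-\sum_{j\ge1}\omega_j^\top Q_j(\omega_{j-1})\Big).
$$

Then $\|b\|\le12d\delta\le\frac18$. In the variables $w$, the absolute values of the cubic coefficients sum to at most $\frac14$. No monomial is a pure cube, so each has a third derivative of Frobenius norm at most $\sqrt{12}$. Hence $\phi_u$ is a driver, and the time and size bounds hold. Its minimizer satisfies $\|\omega\|\le3\delta$.

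**Feedback is small.** Stationarity reads

$$
\omega_0=u\delta+2\omega_0\operatorname{Im}\omega_1,\qquad
\omega_1=u\delta^2+i\omega_0^2+R_1,\qquad
\omega_j=Q_j(\omega_{j-1})+R_j\quad(j\ge2),
$$

where $R_j:=DQ_{j+1}(\omega_j)^\top\omega_{j+1}$, and $R_j:=0$ for the last block. We have

$$
\|R_j\|_\infty\le4d\|\omega_j\|_\infty\|\omega_{j+1}\|_\infty\le\tfrac13\|\omega_j\|_\infty .
$$

It follows that

$$
\|\omega_j\|_\infty\le3\|\omega_{j-1}\|_\infty^2\qquad(j\ge2). \tag{A.1}
$$

Substituting back gives $\|R_j\|_\infty\le12d\|\omega_j\|_\infty^3\le\frac19\|\omega_j\|_\infty^2$ for $j\ge1$. Using (A.1) once more,

$$
\|\omega_j-Q_j(\omega_{j-1})\|_\infty\le\|\omega_{j-1}\|_\infty^4\qquad(j\ge2). \tag{A.2}
$$

**The rotating input.** The first stationarity equation gives $\omega_0^2=\delta^2u^2(1+e_0)$ with $|e_0|\le13\delta$. In complex modulus, $|R_1|\le\frac\delta2|\omega_1|$. The second equation therefore gives

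$$
\omega_1=\delta^2u(1+iu)(1+e_1),\qquad|e_1|\le15\delta .
$$

By (A.2), $\omega_j=\omega_{j-1}^2(1+e_j)$ with $|e_j|\le\delta$ for $2\le j\le\ell+1$. All $e_j$ are continuous in $u$. Thus $\omega_{\ell+1}=re^{i\chi}$ with $r>0$ and the continuous argument

$$
\chi(u):=2^\ell\arctan u+\sum_{j=1}^{\ell+1}2^{\ell+1-j}\operatorname{Arg}(1+e_j).
$$

Since $|\operatorname{Arg}(1+e_j)|\le2|e_j|$, we have $|\chi-2^\ell\arctan u|\le32\delta\,2^\ell$. By (A.1), $r\le(9\delta)^{2^\ell}<2^{-2^\ell}$.

Define $X(\sigma):=\cos2\chi(u)$. On $[0,\frac12]$ we have $|du/d\sigma|\ge\frac12$. So $\arctan u$ changes by at least $1/(4K)$ on any subinterval of length $1/K$. There $\chi$ changes by at least

$$
2^\ell\Big(\frac1{4K}-64\delta\Big)\ge\frac{2^\ell}{8K}\ge8>2\pi .
$$

This proves (1).

**The output.** For $0\le k\le L$, let $y_k:=r^{-2^k}\omega_{\ell+1+k}$, so that $y_0=(\cos\chi,\sin\chi)$. The exact recursion $\bar y_0:=y_0$, $\bar y_k:=Q_{\ell+1+k}(\bar y_{k-1})$ produces

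$$
\bar y_k=\big(P_0(X(\sigma)),\dots,P_k(X(\sigma))\big)\qquad(k\ge1).
$$

By (A.1) and the coefficient bound, both sequences have maximum norm at most $B:=3^{2^L}$. On that cube, each $Q_j$ is $4B$-Lipschitz in the maximum norm. Hence (A.2) gives

$$
\|y_k-\bar y_k\|_\infty\le4B\|y_{k-1}-\bar y_{k-1}\|_\infty+rB^4 .
$$

It follows that $\|y_L-\bar y_L\|_\infty\le rB^{2L+4}<1$, because

$$
\log_2B^{2L+4}\le(2L+4)2^{L+1}\le2^{2L+3}\le2^\ell .
$$

The output $v(u)$ is a positive multiple of the last coordinate of $y_L$. It therefore has the sign of $P(X(\sigma))$ whenever $|P(X(\sigma))|\ge1$. Lemma 3.3 now gives (2) and (3). ∎

## References

[1] A. A. Ahmadi and J. Zhang, *Complexity aspects of local minima and related notions*, Adv. Math., 397 (2022); arXiv:2008.06148.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen, *On the complexity of numerical analysis*, SIAM J. Comput., 38 (2009).

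[3] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[4] Y. Cai, W. Zhu, C. Cartis, and G. Zardini, *A globally convergent third-order Newton method via unified semidefinite programming subproblems*, arXiv:2603.09682, 2026.

[5] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, arXiv:0903.4817, 2009.

[6] Y. Li and Y. Singer, *The well tempered Lasso*, arXiv:1806.03190, 2018.

[7] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, arXiv:1205.0079, 2012.

[8] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983).

[9] D. Perrucci and J. Sabia, *Real roots of univariate polynomials and straight line programs*, J. Discrete Algorithms, 5 (2007).

[10] D. A. Plaisted, *New NP-hard and NP-complete polynomial and integer divisibility problems*, Theoret. Comput. Sci., 31 (1984).

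[11] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004).

[12] J. Zhang, *Third-order Newton methods with semidefinite programming*, arXiv:2209.10051. Revised version of the 2022 preprint by O. Silina and J. Zhang.

[13] J. Zhang, *Interior point methods for local cubic minimization*, arXiv:2612.10586, 2026.
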